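# A Waterbed Inequality for Dynamic Prediction Optimization MPC of Fuzzy Markovian Jump Systems with an Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, performance limits are established for model predictive control (MPC) with linear prediction dynamics, a quadratic cost bound and one ellipsoidal online constraint. The plants are input-constrained Takagi-Sugeno fuzzy Markovian jump systems with an irreducible chain and an integrator. The squared ratio of a cubic benchmark to the cost bound, integrated over the logarithm of the initial amplitude, is shown to be at most $2\pi/\sqrt3$. This holds for every controller order and every number of rules, and the constant is best possible. For scalar integrators with jumping gain, the least worst-case ratio of the cost bound to the optimal cost on a region of large radius $\rho$ is of order $\sqrt{d(\rho^{2/d}-1)}$, where $d$ is the augmented state dimension. For the plain integrator with unrestricted $d$, it is asymptotic to $(\frac{\sqrt3}{2\pi}\ln\rho)^{1/2}$. A loss persists in closed loop for a double integrator with ergodically jumping inertia, started at rest and controlled with pathwise invariant ellipsoids. There the least loss over all orders grows as $(\ln\rho)^{1/4}$, and every fixed order loses a power of $\rho$.

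**Keywords:** model predictive control; dynamic prediction optimization; Markovian jump systems; performance limitations.

## 1. Introduction

A model predictive controller should have a large initial feasible region, a nearly optimal cost and a small online problem. One way to pursue all three is to add a perturbation to a linear feedback and to confine the augmented state to an invariant ellipsoid [2]. The online problem then has a single quadratic constraint.

Cannon and Kouvaritakis [3] optimized the dynamics that generate the perturbation. They proved that, for any stabilizing terminal gain, the feasible region can be made as large as the best invariant ellipsoid of any linear feedback. Zhang [1] developed this dynamic prediction optimization (DPO) for fuzzy Markovian jump systems (FMJSs), with the stated aim of balancing region, performance and computation. The prediction dynamics in [1] have the order of the plant, and the simulated performance is close to that of fully online MPC.

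Such schemes are known to give up some optimality. Remedies include saturated predictions [4], interpolation among several gains [5] and richer input parameterizations [6]. These works provide better designs. To our knowledge, no lower bound is available that holds for prediction dynamics of every order. It is therefore unclear whether the scheme of [1] could be made nearly optimal on a large region by adding states, adding rules and optimizing all matrices jointly.

This paper shows that it cannot, and determines how far it can be improved on integrators. The contributions are as follows. *1) For FMJSs with an irreducible chain and an integrator, the cost bound obeys an integral inequality with a sharp constant. As with Bode's waterbed effect, good performance in one range must be paid for in another. 2) For scalar jump integrators, the trade-off among region, cost bound and order is determined up to constant factors. 3) For the plain integrator and unrestricted order, it is determined with its leading constant. 4) For an ergodic jump double integrator started at rest, the optimal growth rate of the actual closed-loop loss is determined over pathwise invariant designs of unrestricted order.*

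Section 2 formulates the problem. Section 3 proves the lower bounds, and Section 4 gives matching designs. The closed loop is treated in Section 5. Section 6 contains examples, and Section 7 concludes.

**Notation.** $\|x\|_M^2=x^TMx$, and $^*$ denotes the adjoint. The positive constants $c,C$, and those implied by $\asymp$ and by "large $\rho$", depend only on the plant data and the cost weights. They never depend on the design or its dimension.

## 2. Problem Formulation and Preliminaries

### 2.1. System Model

Consider the FMJS
$$x_{s+1}=\sum_h\theta_h(x_s)\,(A_{\zeta_s,h}x_s+B_{\zeta_s,h}u_s),\qquad \|u_s\|_\infty\le1,\tag{1}$$
where $x_s\in\mathbb R^n$ and the $\theta_h$ are normalized membership functions. The mode $\zeta_s\in\{1,\dots,N\}$ is an irreducible Markov chain with transition probabilities $p_{ij}$, started from its stationary distribution $\nu$. The cost is $\mathbb E\sum_{s\ge0}(\|x_s\|_S^2+\|u_s\|_R^2)$, with $S,R>0$. Its infimum from $x_0=x$ over causal policies that respect the input bound is $J^\star(x)$.

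### 2.2. DPO-Based Control Law

Controller rule $\omega$ prescribes, in mode $i$,
$$u=K_{i,\omega}x+\mathcal C_{i,\omega}\eta,\qquad \eta^+=\mathcal A_{i,\omega}\eta .\tag{2}$$
The rules are blended by normalized memberships $\vartheta_\omega(x)$, which need not match $\theta$. All memberships are Borel functions. Put $\xi=(x,\eta)\in\mathbb R^d$ and
$$\Xi_{i,h\omega}=\begin{bmatrix}A_{i,h}+B_{i,h}K_{i,\omega}&B_{i,h}\mathcal C_{i,\omega}\\0&\mathcal A_{i,\omega}\end{bmatrix},\qquad \Lambda_{i,\omega}=\begin{bmatrix}K_{i,\omega}&\mathcal C_{i,\omega}\end{bmatrix}.$$

**Definition 1.** A *design of dimension $d$* consists of finitely many rules (2), their memberships, and matrices $P_{i,\omega},\Psi_{i,\omega}>0$ such that, for all $i,h,\omega,\omega'$ and $\xi$,
$$\sum_jp_{ij}\|\Xi_{i,h\omega}\xi\|^2_{P_{j,\omega'}}\le\|\xi\|^2_{P_{i,\omega}},\tag{3a}$$
$$\|\Lambda_{i,\omega}\xi\|_\infty^2\le\|\xi\|^2_{P_{i,\omega}},\tag{3b}$$
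$$\sum_jp_{ij}\|\Xi_{i,h\omega}\xi\|^2_{\Psi_{j,\omega'}}+\|x\|_S^2+\|\Lambda_{i,\omega}\xi\|_R^2\le\|\xi\|^2_{\Psi_{i,\omega}}.\tag{3c}$$

By convexity, (3) remains true when rule indices are replaced by blends, which we indicate by subscripts such as $\vartheta$. The online problem is
$$J_i(x)=\min_\eta\big\{\|\xi\|^2_{\Psi_{i\vartheta}}:\ \xi=(x,\eta),\ \|\xi\|_{P_{i\vartheta}}\le1\big\},\qquad\vartheta=\vartheta(x),\tag{4}$$
with value $\infty$ if it is infeasible. We call $J(x)=\sum_i\nu_iJ_i(x)$ the *cost bound*.

**Remark 1.** Conditions (3) are the non-strict forms of (44), (45) and the inequality of Lemma 5 in [1], and (4) is problem OP5 there. That paper also takes $d=2n$, fixes $K$ in advance, makes $\Psi$ block diagonal and imposes state constraints. Each of these only narrows the class of designs. Saturated predictions [4] are not part of Definition 1.

### 2.3. Preliminaries

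**Assumption 1** (the plant contains an integrator). There are a plant rule $h$, row vectors $w_1,\dots,w_N$ and $\bar x\in\mathbb R^n$ such that
$$\sum_jp_{ij}w_jA_{i,h}=w_i\quad\text{for all }i,\qquad \sum_i\nu_iw_i\bar x=1 .$$

Put $\beta_i=\sum_jp_{ij}w_jB_{i,h}$. After rescaling the $w_i$ and $\bar x$, we suppose that $\sum_i\nu_i\|\beta_i\|_1^2\le1$. Define $\sigma=(\sum_i\nu_iw_iS^{-1}w_i^T)^{-1}$.

Given a design and a plant rule $h$, let $\mathcal H$ be the space of tuples $\xi=(\xi_1,\dots,\xi_N)$ with $\xi_i=(x_i,\eta_i)\in\mathbb R^d$. Equip it with the norm and the map
$$\|\xi\|^2=\sum_i\nu_i\|\xi_i\|^2_{P_{i,1}},\qquad(\mathcal T\xi)_j=\sum_i\frac{\nu_ip_{ij}}{\nu_j}\,\Xi_{i,h1}\xi_i .\tag{5}$$
The weights $\nu_ip_{ij}/\nu_j$ sum to one over $i$. Hence, for any $M_j\ge0$, Jensen's inequality gives
$$\sum_j\nu_j\|(\mathcal T\xi)_j\|^2_{M_j}\le\sum_i\nu_i\sum_jp_{ij}\|\Xi_{i,h1}\xi_i\|^2_{M_j}.\tag{6}$$
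In particular, $\|\mathcal T\|\le1$ by (3a).

## 3. Limits on the Cost Bound

### 3.1. The Waterbed Inequality

The following lemma is the source of the sharp constant.

**Lemma 1.** Let $\mathcal T$ be a contraction on a finite-dimensional Euclidean space. Let $Q>0$ and a vector $f$ satisfy
$$\mathcal T^*Q\mathcal T+ff^*\le Q,\qquad\|f-\mathcal T^*f\|\le1 .$$
Then $\Phi(\mu)=\langle f,(Q+\mu I)^{-1}f\rangle$ satisfies $\int_0^\infty\Phi(\mu)^3d\mu\le8\pi/\sqrt3$.

*Proof.* Assume $f\ne0$ and put $X=\int_0^\infty\Phi^3d\mu$, which is finite. Let $G=Q+\mu I$ and $z_\mu=G^{-1}f$. Then
$$\langle z_\mu,Gz_\mu\rangle=\langle f,z_\mu\rangle=\Phi,\qquad\langle\mathcal Tz_\mu,G\mathcal Tz_\mu\rangle\le\Phi-\Phi^2 .$$
The number $\langle f,\mathcal Tz_\mu\rangle=\langle z_\mu,G\mathcal Tz_\mu\rangle$ is at most the average of these two squared $G$-norms, hence at most $\Phi-\Phi^2/2$. Therefore
$$\Phi(\mu)^2\le2\langle f-\mathcal T^*f,z_\mu\rangle .$$
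Multiplying by $\Phi(\mu)$ and integrating gives
$$X\le2\|Z\|,\qquad Z=\int_0^\infty\Phi(\mu)z_\mu\,d\mu .$$
The resolvent identity gives $\langle z_\mu,z_\lambda\rangle=(\Phi(\mu)-\Phi(\lambda))/(\lambda-\mu)$. Using symmetry and substituting $\lambda=t\mu$, we get
$$\|Z\|^2=2\int_1^\infty\frac{dt}{t-1}\int_0^\infty\Phi(\mu)^3\,\chi\!\left(\frac{\Phi(t\mu)^3}{\Phi(\mu)^3}\right)d\mu,\qquad\chi(a)=a^{1/3}-a^{2/3}.$$
The argument of $\chi$ lies in $(0,1]$, where $\chi$ is concave. Its mean under the probability measure $\Phi^3d\mu/X$ is $1/t$. By Jensen's inequality and the substitution $t=a^{-3}$,
$$\|Z\|^2\le2X\int_1^\infty\frac{t^{-1/3}-t^{-2/3}}{t-1}\,dt=6X\int_0^1\frac{da}{1+a+a^2}=\frac{2\pi}{\sqrt3}X .$$
Thus $X^2\le8\pi X/\sqrt3$. ∎

**Theorem 1.** Under Assumption 1, every design, of any dimension and with any number of rules, satisfies
$$\int_0^\infty\left(\frac{\sigma r^3/3}{J((r+1)\bar x)}\right)^2\frac{dr}{r}\le\frac{2\pi}{\sqrt3}.\tag{7}$$

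*Proof.* 1) Application of Lemma 1. On $\mathcal H$, define $f$ and $Q$ by
$$\langle f,\xi\rangle=\sum_i\nu_iw_ix_i,\qquad\langle\xi,Q\xi\rangle=\sigma^{-1}\sum_i\nu_i\|\xi_i\|^2_{\Psi_{i,1}} .$$
The Cauchy–Schwarz inequality gives $\langle f,\xi\rangle^2\le\sigma^{-1}\sum_i\nu_i\|x_i\|_S^2$. Together with (3c) and (6), this yields $\mathcal T^*Q\mathcal T+ff^*\le Q$. By Assumption 1,
$$\langle f,\mathcal T\xi\rangle-\langle f,\xi\rangle=\sum_i\nu_i\beta_i\Lambda_{i,1}\xi_i ,$$
and (3b) bounds the modulus of the right side by $\|\xi\|$. So Lemma 1 applies.

2) Comparison with the cost bound. Suppose that $J(r\bar x)<\infty$, and let $\xi_i$ solve (4) at $r\bar x$ in mode $i$. Advance one step with the controller blend $\vartheta=\vartheta(r\bar x)$:
$$\xi'_j=\sum_i\frac{\nu_ip_{ij}}{\nu_j}\,\Xi_{i,h\vartheta}\xi_i .\tag{8}$$
The estimates of step 1, applied to the blended form of (3) with $\omega'=1$, give
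$$\|\xi'\|\le1,\qquad\langle\xi',Q\xi'\rangle\le J(r\bar x)/\sigma,\qquad\langle f,\xi'\rangle\ge r-1 .\tag{9}$$
Also, $\langle f,\xi'\rangle^2\le\Phi(\mu)\langle\xi',(Q+\mu I)\xi'\rangle$. Writing $q(r)=J((r+1)\bar x)/\sigma$, we conclude that
$$r^2\le\Phi(\mu)\,(q(r)+\mu)\qquad(r,\mu>0).$$

3) Integration. If $q(r)\le\lambda$, the choice $\mu=\lambda/2$ gives $r^2\le\frac32\lambda\Phi(\lambda/2)$. Hence
$$\int_0^\infty\frac{r^5dr}{q(r)^2}=\int_0^\infty\frac2{\lambda^3}\int_{\{q\le\lambda\}}r^5dr\,d\lambda\le\frac98\int_0^\infty\Phi(\lambda/2)^3d\lambda\le\frac94\cdot\frac{8\pi}{\sqrt3}.$$
Division by 9 gives (7). ∎

### 3.2. The Effect of the Order

**Lemma 2.** Let $\Phi(\mu)=\sum_{l=1}^da_l/(\psi_l+\mu)$, with $a_l\ge0$ and $\psi_l>0$. If $\mu\Phi(\mu)^3\ge\varepsilon$ on $[\mu_0,\mu_1]\subset(0,\infty)$, then
$$\int_0^\infty\Phi^3d\mu\ge\frac{3\varepsilon d}{128}\Big((\mu_1/\mu_0)^{2/(3d)}-1\Big).$$

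*Proof.* Put
$$G(\mu)=\max\Big\{\sum_{\psi_l>\mu}\frac{a_l}{\psi_l},\ \sum_{\psi_l\le\mu}\frac{a_l}{\mu}\Big\},$$
so that $G/2\le\Phi\le2G$. Between consecutive $\psi_l$, the first sum is constant and the second is proportional to $1/\mu$. The first vanishes above all the $\psi_l$, and the second vanishes below them. So $[\mu_0,\mu_1]$ splits into $d$ intervals on which $G$ is constant and $d$ intervals on which $\mu G$ is constant, some possibly empty.

Let their logarithmic lengths be $\ell_l$ and $\ell'_l$. Since $\mu G^3\ge\varepsilon/8$ on each of them,
$$\int_{\mu_0}^{\mu_1}G^3d\mu\ge\frac\varepsilon8\sum_{l=1}^d\Big[(e^{\ell_l}-1)+\tfrac12(e^{2\ell'_l}-1)\Big].$$
Apply Jensen's inequality with the weights $1$ and $\frac12$, whose total is $3d/2$. The claim follows from $\sum_l(\ell_l+\ell'_l)=\ln(\mu_1/\mu_0)$ and $\Phi^3\ge G^3/8$. ∎

**Theorem 2.** Under Assumption 1 and for large $\rho$, every design of dimension $d$ satisfies
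$$\sup_{1\le r\le\rho}\frac{J(r\bar x)}{r^3}\ge c\sqrt{d(\rho^{2/d}-1)} .$$

*Proof.* Write the supremum as $\sigma M$ and assume that it is finite. In (8), we have $w_jx'_j=\alpha_jr+O(1)$, where the $\alpha_j$ and the error bound depend only on the plant data. Assumption 1 gives $\sum_j\nu_j\alpha_j=1$. So there are $j$ and $r_0\ge1$, independent of the design, with $w_jx'_j\ge r/2$ for $r_0\le r\le\rho$.

Let $f_j$ be the component of $f$ in the $j$th factor of $\mathcal H$, and put $\Phi_j(\mu)=\langle f_j,(Q+\mu I)^{-1}f_j\rangle$. Since $Q$ preserves each factor, $\Phi_j\le\Phi$, and $\Phi_j$ has the form required by Lemma 2. By (9),
$$\nu_j^2r^2/4\le\langle f_j,\xi'\rangle^2\le\Phi_j(\mu)(Mr^3+\mu).$$
Taking $\mu=Mr^3$ shows that $\mu\Phi_j(\mu)^3\ge\nu_j^6/(512M^2)$ on $[Mr_0^3,M\rho^3]$. Lemmas 1 and 2 now give
$$M^2\ge c\,d\big((\rho/r_0)^{2/d}-1\big).$$
For $\rho\ge r_0^2$, the bracket is at least $(\rho^{2/d}-\rho^{1/d})/r_0^2\ge(\rho^{2/d}-1)/(2r_0^2)$. ∎

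## 4. Optimal Design of the Prediction Dynamics

Consider the jump integrator
$$x_{s+1}=x_s+b_{\zeta_s}u_s,\qquad0<b\le b_i\le1,\qquad S=1.\tag{10}$$
Assumption 1 holds with $w_i=\bar x=\sigma=1$. The state can always move by $b$ per step and never by more than one, so
$$\max\{x^2,|x|^3/3\}\le J^\star(x)\le C\max\{x^2,|x|^3\}.\tag{11}$$
Define the least loss on a region of radius $\rho$ by
$$\Gamma_d(\rho)=\inf_{\text{designs of dimension }d}\ \sup_{0<|x|\le\rho}\frac{J(x)}{J^\star(x)} .$$
It is nonincreasing in $d$, because unused states can be appended.

All designs constructed below have one controller rule. Their $\Psi_i$ is the exact expected cost of the prediction, so (3c) holds with equality. It is positive definite because the predicted plant trajectory determines $\xi$.

### 4.1. Prescribed Order

**Theorem 3.** For the plant (10), all $d\ge1$ and large $\rho$,
$$\Gamma_d(\rho)\asymp\sqrt{d(\rho^{2/d}-1)} .$$

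*Proof.* The lower bound follows from Theorem 2 and (11).

For the upper bound, we split the state among several gains, as in general interpolation [5]. Put $k=\min\{d,\lceil\ln\rho\rceil\}$, $r_l=\rho^{l/k}$ and $\tau_l=\sqrt k\,r_l/b$ for $1\le l\le k$. Define
$$x=\sum_lz_l,\qquad\eta=(z_2,\dots,z_k),\qquad z_l^+=(1-1/\tau_l)z_l,$$
$$u=-\frac1{b_i}\sum_l\frac{z_l}{\tau_l},\qquad\|\xi\|_P^2=\sum_l\frac{z_l^2}{r_l^2}.$$
This has the form (2). Condition (3a) is immediate, and (3b) is the Cauchy–Schwarz inequality.

Given $|x|\le\rho$, take the least $l$ with $|x|\le r_l$. Set $z_l=x$ and all other components to zero. This choice is feasible, and its cost is at most
$$(1+R)\tau_lx^2\le C\sqrt k\,\rho^{1/k}\max\{x^2,|x|^3\}.$$
It remains to check that $k\rho^{2/k}\le Cd(\rho^{2/d}-1)$. If $d\le\ln\rho$, then $k=d$ and $\rho^{2/d}\ge e^2$. Otherwise, $k\rho^{2/k}\le C\ln\rho$, while $d(\rho^{2/d}-1)\ge2\ln\rho$. ∎

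### 4.2. Unrestricted Order

**Theorem 4.** For the plant $x_{s+1}=x_s+u_s$ with $S=1$ and any fixed $R>0$,
$$\inf_d\Gamma_d(\rho)=(1+o(1))\sqrt{\frac{\sqrt3}{2\pi}\ln\rho}\qquad(\rho\to\infty).$$
Consequently, the constant in (7) cannot be decreased.

*Proof.* Moving at full speed and using (11) shows that $J^\star(r)\sim r^3/3$. Restricting (7) to $r\le\rho-1$ then gives the lower bound. A smaller constant in (7) would give a larger lower bound, so only the upper bound remains.

1) The ellipsoid. Write $\oint$ for the mean over $\phi\in[-\pi,\pi]$. Put
$$\delta=\frac1{\rho\ln\rho},\qquad\kappa=\frac{\pi}{\frac13+\ln(\pi/\delta)},\qquad W(\phi)=\frac{\kappa}{\max\{|\phi|,\delta\}^3}.$$
Then $\oint\phi^2W=1$ and $\kappa\sim\pi/\ln\rho$. For real $y\in\ell^2(\mathbb Z)$, let $\hat y=\sum_sy_se^{\mathrm is\phi}$ and $\|y\|_W^2=\oint|\hat y|^2/W$. This norm is shift invariant and equivalent to the $\ell^2$ norm. By the Cauchy–Schwarz inequality, $|y_1-y_0|\le\|y\|_W$.

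Take $\xi=(y_0,\dots,y_{d-1})$, with $x=y_0$, $u=y_1-y_0$ and $\xi^+=(y_1,\dots,y_{d-1},0)$. Let $\|\xi\|_P$ be the least value of $\|y\|_W$ over extensions of $\xi$ that vanish for $s\ge d$. Shifting an extension proves (3a), and the bound on $|y_1-y_0|$ proves (3b).

2) The trajectories. We use the classical Wiener–Hopf factorization. For $a>0$, put $D=a^3W/\kappa$ and
$$I_1=\oint\ln(1+D),\qquad I_2=\oint\frac D{1+D}.$$
The function $1+D$ is even, bounded and at least one. So there is an outer function $F$ on the unit disc with real Taylor coefficients and boundary modulus $|F|^2=1+D$, for which $F$ and $1/F$ are bounded and $F(0)=e^{I_1/2}$ [8, Ch. 17]. Define
$$\hat y=\frac{\bar F-1/F}{F(0)}=\frac{D}{F(0)F}.$$
The part of $\hat y$ with nonnegative indices is $1-1/(F(0)F)$. Hence
$$y_0=1-e^{-I_1},\qquad\sum_{s\ge0}y_s^2=1-e^{-I_1}-e^{-I_1}I_2,\qquad\|y\|_W^2=\frac{a^3}{\kappa}e^{-I_1}I_2 .$$
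As $a\to0$ and $a/\delta\to\infty$, dominated convergence gives
$$I_1\sim\frac a\pi\int_0^\infty\ln(1+t^{-3})\,dt=\frac{2a}{\sqrt3},\qquad I_2\sim\frac a\pi\int_0^\infty\frac{dt}{1+t^3}=\frac{2a}{3\sqrt3}.$$
Rescale $y$ so that $y_0=r$. Then
$$Y:=\sum_{s\ge0}y_s^2\sim\frac{r^2}{\sqrt3\,a},\qquad\|y\|_W^2\sim\frac{r^2a^2}{2\sqrt3\,\kappa}.$$
Fix $\varepsilon\in(0,1)$ and take $a=(1-\varepsilon)(2\sqrt3\,\kappa)^{1/2}/r$. As $\rho\to\infty$, both limits required of $a$ hold uniformly for $1\le r\le\rho$. So, uniformly in this range,
$$\|y\|_W\to1-\varepsilon,\qquad Y\sim\frac{r^3}{3(1-\varepsilon)}\sqrt{\frac{\sqrt3}{2\pi}\ln\rho}.$$

3) The input cost. Let $u_s=y_{s+1}-y_s$. For large $\rho$, we have $|u_0|\le1$ and $\sum_s(u_s-u_{s-1})^2\le\sup_\phi\phi^4W\le\pi\kappa$. Summation by parts gives
$$\sum_{s\ge0}u_s^2=-u_0y_0-\sum_{s\ge1}y_s(u_s-u_{s-1})\le(1+\sqrt{\pi\kappa})\sqrt Y=o(Y).$$

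4) Finite order. Choose finitely many radii from $1$ to $\rho$, with consecutive ratios at most $1+\varepsilon$. Set the corresponding sequences to zero for $s\ge d$. For large $d$, they remain feasible and their costs change arbitrarily little. This design satisfies $J(tx)\le t^2J(x)$ for $|t|\le1$. By (11), the bound on $J/J^\star$ therefore extends to all $0<|x|\le\rho$, with a further factor $1+\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

**Remark 2.** An optimal terminal gain and a block-diagonal $\Psi$, as sought in [1], cost at most one more state. Take either design above, call its whole state $\eta$, and denote its plant state and input by $x(\eta)$ and $u(\eta)$. With the unconstrained optimal gains $K_i$, put $e=x-x(\eta)$ and $u=K_ie+u(\eta)$. Since $|1+b_iK_i|<1$, the ellipsoid
$$\varepsilon^{-1}e^2\max_iK_i^2+(1-\varepsilon)^{-1}\|\eta\|_P^2\le1$$
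satisfies (3a) and (3b). The new cost bound is at most $(1-\varepsilon)J(x/\sqrt{1-\varepsilon})$. Optimality of $K_i$ removes the cross term between $x$ and $\eta$ from the exact cost.

## 5. Closed-Loop Performance

Re-optimization can make the actual cost smaller than $J$. To show that it does not remove the loss, consider an arm with jumping inertia and with no gravity or friction:
$$y_{s+1}=y_s+v_s,\qquad v_{s+1}=v_s+b_{\zeta_s}u_s,\qquad0<b\le b_i\le1.\tag{12}$$
Here $x=(y,v)$, and the chain is irreducible and aperiodic.

Condition (3a) controls only an expectation. To make the closed loop well defined, we require in this section the *pathwise* condition
$$\|\Xi_{i,h\omega}\xi\|_{P_{j,\omega'}}\le\|\xi\|_{P_{i,\omega}}\quad\text{whenever }p_{ij}>0.\tag{13}$$
It coincides with (3a) when $N=1$.

The controller solves (4) at every step and applies $u_s=\Lambda_{\zeta_s\vartheta}\xi_s$, where $\xi_s$ is the minimizer. The algorithm of [1] bypasses (4) inside a terminal set. For block-diagonal $\Psi$, this gives the same closed loop provided that $\eta=0$ is feasible on that set. Other switching rules are not treated here.

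Let $J^{\rm cl}(r)$ be the expected closed-loop cost from $(r,0)$, with value $\infty$ if $J((r,0))=\infty$. The prediction $\tilde\xi_{s+1}=\Xi_{\zeta_s,h\vartheta}\xi_s$ is feasible at time $s+1$. By (3c), $\mathbb EJ_{\zeta_s}(x_s)$ therefore decreases by at least the expected stage cost, and $J^{\rm cl}(r)\le J((r,0))$. Define
$$\Gamma^{\rm cl}_d(\rho)=\inf_{\text{pathwise designs of dimension }d}\ \sup_{1\le r\le\rho}\frac{J^{\rm cl}(r)}{J^\star((r,0))}.$$

### 5.1. Available Acceleration at Each Time Scale

Part (a) of the next lemma is the classical quadratic estimate for accretive operators; see [9]. Part (c) is a variant of the Landau inequality for contraction semigroups [10].

**Lemma 3.** Let $\mathcal T$ be a contraction on a Euclidean space of dimension $m$. Let $L=I-\mathcal T^*$ and $\|L^2f\|\le1$. There is a continuous function $\alpha\ge0$ on $(0,\infty)$ with the following properties.

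(a) $\int_0^\infty\alpha(t)^2\,dt/t\le\frac12$.

(b) Every interval $[t_0,t_1]\subset(0,\infty)$ contains a $t$ with $\alpha(t)^2\le m(t_0/t_1)^{1/(4m)}$.

(c) Let $\mathcal K$ be a nonempty compact $\mathcal T$-invariant subset of the unit ball, and write $|g|_{\mathcal K}=\max_{\xi\in\mathcal K}|\langle g,\xi\rangle|$. Then, for all $t>0$,
$$|Lf|_{\mathcal K}\le6|f|_{\mathcal K}/t+2t\alpha(t).$$

*Proof.* Put $g=L^2f$, $G_t=(I+tL)^{-1}$ and $H_t=G_t(I-G_t)=tLG_t^2$. Define
$$\alpha(t)=\frac1t\int_0^t\|H_sg\|\,ds .$$
Note that $\frac d{dt}G_t=-H_t/t$, and that $\langle z,Lz\rangle\ge0$ for all $z$.

(a) We have $G_tg=G_t^2g+H_tg$ and $\langle G_t^2g,H_tg\rangle\ge0$. Hence
$$-\frac d{dt}\|G_tg\|^2=\frac2t\langle G_tg,H_tg\rangle\ge\frac2t\|H_tg\|^2,$$
so $\int_0^\infty\|H_tg\|^2dt/t\le\frac12$. Now use $\alpha(t)^2\le t^{-1}\int_0^t\|H_sg\|^2ds$ and Fubini's theorem.

(b) The map $U=2G_t-I=(I-tL)(I+tL)^{-1}$ is a contraction, and $4H_t=I-U^2$. In the Frobenius norm, $\|I-U^2\|_F^2\le2\operatorname{tr}(I-U^2)$. The eigenvalues $\lambda_l$ of $L$ have nonnegative real parts. Summing over the nonzero ones,
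$$\|H_tg\|^2\le\tfrac12\operatorname{tr}H_t\le\tfrac12\sum_l\frac{t|\lambda_l|}{1+t^2|\lambda_l|^2}\le\tfrac12\sum_le^{-|\ln(t|\lambda_l|)|/2}.$$
Averaging over $(0,t)$ gives $\alpha(t)^2\le\sum_le^{-|\ln(t|\lambda_l|)|/2}$. A closed interval of length $\ell$ cannot be covered by $m$ open intervals of length $\ell/m$. So some $t\in[t_0,t_1]$ satisfies $|\ln(t|\lambda_l|)|\ge\ln(t_1/t_0)/(2m)$ for all $l$.

(c) The map $G_t=\sum_{k\ge0}t^k(1+t)^{-k-1}\mathcal T^{*k}$ is a contraction for both $\|\cdot\|$ and $|\cdot|_{\mathcal K}$. Since $\frac d{dt}(I-G_t)^2Lf=2G_tH_tg$ and $tG_tL=I-G_t$, we have
$$Lf=\frac1t(2I-G_t)(I-G_t)f+2\int_0^tG_sH_sg\,ds .$$
The claim follows because $|\cdot|_{\mathcal K}\le\|\cdot\|$. ∎

### 5.2. The Closed-Loop Inequality

**Theorem 5.** For the plant (12) with an irreducible aperiodic chain, every pathwise design satisfies
$$\int_0^\infty\left(\frac{r^{5/2}}{J^{\rm cl}(r)}\right)^4\frac{dr}r\le C.\tag{14}$$
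Moreover, for $d\ge2$ and large $\rho$,
$$c\max\big\{(\ln\rho)^{1/4},\ \rho^{1/(128Nd)}\big\}\le\Gamma_d^{\rm cl}(\rho)\le C(\ln\rho)^{1/4}\rho^{2/d}.\tag{15}$$
In particular, $\inf_d\Gamma_d^{\rm cl}(\rho)\asymp(\ln\rho)^{1/4}$.

*Proof.* 1) Upper bound. Put $k=\min\{\lfloor d/2\rfloor,\lceil\ln\rho\rceil\}$, $r_l=\rho^{l/k}$ and $\tau_l^2=\sqrt{10k}\,r_l/b$. Split $x=\sum_{l=1}^k(y_l,v_l)$, with $\eta$ holding all summands but the first. Give summand $l$ the acceleration $a_l=-y_l/\tau_l^2-2v_l/\tau_l$, and set $u=b_i^{-1}\sum_la_l$.

With $q_l=y_l+\tau_lv_l$, the dynamics become
$$(y_l,q_l)^+=(1-1/\tau_l)(y_l,q_l)+(q_l,0)/\tau_l .$$
So $V_l=(y_l^2+q_l^2)/(2r_l^2)$ does not increase. Also, $|a_l|=|y_l-2q_l|/\tau_l^2\le b\sqrt{V_l/k}$. Thus $\|\xi\|_P^2=\sum_lV_l$ satisfies (13) and (3b).

For $1\le r\le\rho$, assign $(r,0)$ to the least $l$ with $r\le r_l$. Along the prediction, $y_l$ and $q_l$ stay in $[0,r]$, and their sums over time are $2\tau_lr$ and $\tau_lr$. Hence
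$$J^{\rm cl}(r)\le C\tau_lr^2\le Ck^{1/4}\rho^{1/(2k)}r^{5/2}.$$
The same construction with $k=1$ and $\rho=r$ gives $J^\star((r,0))\le Cr^{5/2}$. Conversely, every admissible trajectory has $y_s\ge r/2$ for $s\le\sqrt r$. So $J^\star((r,0))\asymp r^{5/2}$ for $r\ge1$, and the upper bound in (15) follows.

2) An invariant set generated by the closed loop. Fix a pathwise design. On $\mathcal H$, let $\langle f,\xi\rangle=\sum_j\nu_jy_j$. Then
$$\langle Lf,\xi\rangle=-\sum_j\nu_jv_j,\qquad\langle L^2f,\xi\rangle=\sum_j\nu_jb_j\Lambda_{j,1}\xi_j .$$
Thus $\|L^2f\|\le1$, and Lemma 3 provides a function $\alpha$ that does not depend on the initial state.

Fix $r>0$ with $\lambda=J((r,0))<\infty$. For $s\ge1$, let $\bar\xi_s\in\mathcal H$ have the components $\mathbb E[\tilde\xi_s\mid\zeta_s=j]$. Let $\mathcal K$ be the closed symmetric convex hull of all $\mathcal T^l\bar\xi_s$ with $s\ge1$ and $l\ge0$. It is $\mathcal T$-invariant. Every $\xi\in\mathcal K$ satisfies
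$$\|\xi_j\|_{P_{j,\omega}}\le1,\qquad\sum_i\nu_i\|\xi_i\|^2_{\Psi_{i,\omega}}\le\lambda\qquad\text{for all }j,\omega.\tag{16}$$
Indeed, (13), (3c) and Jensen's inequality give (16) for $\bar\xi_s$, and they show that $\mathcal T$ preserves it.

There is also a constant $C_0\ge1$, depending only on the chain, such that
$$\Big\|x_j-\sum_i\nu_ix_i\Big\|_\infty\le C_0\qquad\text{for all }\xi\in\mathcal K\text{ and all }j.\tag{17}$$
To see this, follow the closed loop until time $s$ and the prediction of rule 1 for $l$ further steps. With $k=s+l$, the $j$th plant component of $\mathcal T^l\bar\xi_s$ is the expectation, given $\zeta_k=j$, of
$$(r,0)+\sum_{t<k}(k-1-t,\,1)\,a_t .$$
Here the acceleration $a_t$ depends only on $\zeta_0,\dots,\zeta_t$, and $|a_t|\le1$. In terms of the multi-step transition probabilities,
$$\big|\mathbb E[a_t\mid\zeta_k=j]-\mathbb Ea_t\big|\le\max_i\big|p^{(k-t)}_{ij}/\nu_j-1\big| .$$
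The right side decays geometrically in $k-t$, which proves (17).

3) A low cost forces a large speed. Put $M_1=|f|_{\mathcal K}$, $M_2=|Lf|_{\mathcal K}$ and
$$t(r)=\frac{8J^{\rm cl}(r)}{\lambda_{\min}(S)\,r^2}\ge8 .$$
Let $t\ge t(r)$. The first time $s^*$ with $\mathbb Ey_{s^*}\le r/2$ is at most $t/2$, so $(1-1/t)^{s^*}\ge\frac12$. Hence some $s<s^*$ satisfies $\mathbb Ev_s\le-\mathbb Ey_s/t$, and $s\ge1$ because $v_0=0$. Scaling $\bar\xi_s$ down gives an element of $\mathcal K$ with mean position $r/2$ and mean velocity at most $-r/(2t)$. In particular, $M_2\ge r/(2t)$.

4) The speed forces a large acceleration. Suppose that $r\ge4C_0t$, so that $C_0\le r/(4t)\le M_2/2$. Choose $j$ with $\nu_jJ_j((r,0))\ge\lambda/N$. Let $\mathcal K_j\subset\mathbb R^2$ be the symmetric convex set of plant components $x_j$ of elements of $\mathcal K$.

If $(y,0)\in\mathcal K_j$ and $y\ge r$, scale the corresponding $\xi_j$ by $r/y$. By (16), this gives a feasible point of (4) at $(r,0)$, with cost at most $(r/y)^2\lambda/\nu_j$. The choice of $j$ therefore implies
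$$(y,0)\in\mathcal K_j\quad\Longrightarrow\quad y\le\sqrt N\,r .\tag{18}$$

By step 3 and (17), $\mathcal K_j$ contains a point $(y',-v')$ with $|y'|\le r$ and $v'\ge r/(4t)$. It also contains a point $(y'',v'')$ with $y''\ge M_1-C_0$. Both $v'$ and $|v''|$ are at most $2M_2$. The combination
$$\frac{v'\,(y'',v'')+v''\,(y',-v')}{v'+|v''|}$$
lies in $\mathcal K_j$ and has zero velocity. So (18) gives $v'y''\le6\sqrt N\,rM_2$, and hence $M_1\le25\sqrt N\,tM_2$.

Apply Lemma 3(c) at the time $\gamma t$, where $\gamma=300\sqrt N$. It yields $M_2\le4\gamma t\,\alpha(\gamma t)$. Combining this with $M_2\ge r/(2t)$, and allowing for the case $r<4C_0t$, we obtain
$$r\le\max\{4C_0t,\ 8\gamma t^2\alpha(\gamma t)\}\qquad\text{whenever }t\ge t(r).\tag{19}$$

5) Lower bounds. By (19) and Lemma 3(a),
$$\int_0^\infty\frac{r\,dr}{t(r)^4}=\int_8^\infty\frac4{t^5}\int_{\{t(r)\le t\}}r\,dr\,dt\le C\int_8^\infty\Big(\frac1{t^3}+\frac{\alpha(\gamma t)^2}t\Big)dt\le C.$$
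This is (14). Put $M=\sup_{1\le r\le\rho}t(r)/\sqrt r$, which is comparable to the loss of the design. Then (14) gives $M^4\ge c\ln\rho$.

Let $m=Nd$. We claim that $M^4\ge c\rho^{1/(16m)}/m$. This is clear if $M>\rho^{1/4}/(8C_0)$. Otherwise, (19) with $t=M\sqrt r$ gives
$$\alpha(\gamma M\sqrt r)\ge\frac1{8\gamma M^2}\qquad(\sqrt\rho\le r\le\rho),$$
and Lemma 3(b) proves the claim.

If $m\le\ln\rho$, multiplying the two bounds on $M^4$ gives $M^8\ge c\rho^{1/(16m)}$. If $m>\ln\rho$, the same inequality follows from the first bound, because $\rho^{1/(16m)}\le e$. This proves (15). ∎

**Remark 3.** The logarithmic losses are caused by the single quadratic constraint. In step 1, replace $\sum_lV_l\le1$ by $\sum_l\sqrt{V_l}\le1$. The factor $\sqrt k$ can then be dropped from $\tau_l^2$, and $O(\ln\rho)$ states give a bounded loss. The same change works in Theorem 3. Selecting among separate ellipsoids, as in [7], also lies outside Definition 1.

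## 6. Illustrative Examples

For the plain integrator, suppose that the cost bound is within 10% of $J^\star$ on $[r_1,r_2]$. Theorem 1 gives
$$\ln(r_2/r_1)\le1.21\cdot\frac{2\pi}{\sqrt3}+o(1)\qquad(r_1\to\infty).$$
At large amplitudes, therefore, no design of any order keeps this accuracy over an 81-fold range.

Next, take the four-mode robot arm of [1] in a horizontal plane and without the angle limit. With inertias $\mathcal J_i\in\{1,5,10,15\}$ and the input normalized,
$$A_i=\begin{bmatrix}1&0.1\\0&1-0.2/\mathcal J_i\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\4/\mathcal J_i\end{bmatrix}.$$
Assumption 1 holds with $\bar x$ along the angle axis and $w_i$ a common multiple of $[1\ \ \tau_i]$, where
$$\tau_i=0.1+(1-0.2/\mathcal J_i)\sum_jp_{ij}\tau_j .$$
This system is solvable because its right side is a contraction in the maximum norm. Moving at a small constant speed shows that $J^\star(r\bar x)=O(r^3)$.

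By Theorem 2, the dimension $d=4$ used in [1] forces $J/J^\star\ge c\rho^{1/4}$ at some amplitude $r\le\rho$. No dimension does better than $c\sqrt{\ln\rho}$.

## 7. Conclusion

For FMJSs with an irreducible chain and an integrator, ellipsoidal DPO-MPC has a fixed performance budget to distribute over the scales of the initial state. On jump integrators, raising the order reduces the loss in the cost bound from a power of the radius to the square root of its logarithm, and no further. The leading constant is exact for the plain integrator. On the jump double integrator started at rest, pathwise invariant designs have an optimal closed-loop loss of order $(\ln\rho)^{1/4}$. The exact closed-loop exponent at a fixed order is not determined by (15) and remains open.
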